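\documentclass[pra,aps,onecolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\def\Tr{\operatorname{Tr}}
\newcommand{\sA}{\mathsf{A}}\newcommand{\sB}{\mathsf{B}}\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}\newcommand{\sG}{\mathsf{G}}\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}\newcommand{\sV}{\mathsf{V}}\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}\newcommand{\sY}{\mathsf{Y}}\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\DD}{\mathbb{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Second Laws for Quantum Lorenz Curves with a Reusable Qubit Catalyst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical catalytic majorization is governed by a continuum of R\'enyi ``second laws.'' We show that for quantum relative Lorenz curves a single qubit, used repeatedly, reduces these to a finite list. Fix any noncommuting pair of full-rank qubit states, and allow finite chains of comparisons between Lorenz curves, each made with or without this pair attached to both sides. For two pairs of full-rank states of any finite dimensions, whose max-relative entropies differ in both orders, such a chain exists if and only if four explicit strict inequalities hold. They involve only relative entropies and max-relative entropies. For all full-rank pairs, their non-strict versions describe the closure of the reachable set. If only the reference states have full rank, as in the resource theory of athermality, a strict decrease of the min-, standard, and max-free energies is sufficient, whichever such qubit is used. As a consequence we find all additive Lorenz monotones on full-rank pairs, with no continuity assumption. The steps of a chain are comparisons of testing regions rather than channels, and we prove that their number cannot be bounded uniformly.
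\end{abstract}

\maketitle

\section{Introduction}

The Lorenz curve of a pair of probability distributions records the best trade-off between the two errors of a hypothesis test. By Blackwell's theorem~\cite{blackwell}, one pair can be processed into another exactly when its curve lies above the other's. Majorization and thermomajorization~\cite{HO} are instances of this order.

Two curves that cross can become ordered once the same auxiliary system, a \textit{catalyst}, is attached to both pairs~\cite{JP}. Classically this effect is well understood. Apart from boundary cases, a catalyst exists if and only if all R\'enyi divergences decrease~\cite{klimesh,turgut,secondlaws,MPST}, and there is no bound on the size of the catalyst needed~\cite{DK}. This continuum of conditions is known in thermodynamics as the family of second laws. It reduces to the usual second law if the catalyst may become correlated with the system and a small error is tolerated~\cite{muller,SS}.

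Buscemi and Gour~\cite{BG} extended Lorenz curves to pairs of density matrices. For transitions within two energy levels, they showed that the resulting order is decided by min- and max-relative entropies alone. In higher dimensions the whole curve matters, and the order is weaker than convertibility by a channel~\cite{matsumoto}. Frenkel~\cite{frenkel} later found that the curve determines the quantum relative entropy, and Hirche and Tomamichel~\cite{HT} used the curve to define quantum $f$-divergences and R\'enyi divergences.

The work closest to ours is that of Gour~\cite{gour}, who introduced catalysis for quantum Lorenz curves. He proved that a suitably continuous functional which respects catalytic comparisons, for all full-rank qubit catalysts, is a function of the relative entropy. His argument uses a family of qubit pairs, including arbitrarily weak ones, and joins curves up to uniform approximation. It identifies the continuous monotones, but does not say which pairs are actually connected by catalytic comparisons, or what a given catalyst can achieve.

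Here we answer the first question for full-rank pairs, and the second for every noncommuting full-rank qubit catalyst, in both cases up to boundary cases of the kind left open in Ref.~\cite{MPST}. The main result, Theorem~\ref{th:main}, describes by four inequalities the order generated by ordinary comparisons together with comparisons assisted by one fixed qubit. No correlations and no errors are involved. When the reference states have full rank, a strict decrease of the min-, standard, and max-relative entropies suffices for every such qubit (Theorem~\ref{th:three}). It follows that Gour's theorem holds with any one of these catalysts, and that on full-rank pairs the additive monotones are generated by four divergences. The proofs rest on a rigidity property of qubits (Theorem~\ref{th:rigid}), which comes from a reflection symmetry in the spectrum of a qubit test.

\section{Lorenz curves and catalysts}

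A \textit{pair} $\sA=(\rho,\sigma)$ consists of matrices $\rho\ge0$ and $\sigma>0$ on a finite-dimensional space. It is \textit{faithful} if $\rho>0$, and a \textit{pair of states} if both traces equal one. Tensor products, direct sums and positive multiples are taken in each entry. Logarithms are natural. Put
\[
h_\sA(t)=\Tr(\rho-t\sigma)_+,\qquad t\ge0 .
\]
This function is convex in $t$ and additive under direct sums. For pairs of states, we write $\sA\succ\sB$ if the Lorenz curve of $\sA$ is nowhere below that of $\sB$. By Theorem~2 of Ref.~\cite{BG}, this is equivalent to $h_\sA\ge h_\sB$.

\begin{definition}
Let $\sC$ be a faithful pair of states. We write $\sA\succ_\sC\sB$ if there are pairs of states $\sA=\sA_0,\sA_1,\dots,\sA_n=\sB$ such that, for each $k$,
\[
\sA_k\succ\sA_{k+1}\qquad\text{or}\qquad \sA_k\otimes\sC\succ\sA_{k+1}\otimes\sC .
\]
\end{definition}

A step of the second kind is a catalytic comparison in the sense of Ref.~\cite{gour}. Only one copy of $\sC$ appears in any step.

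Let $m_\sA$ and $M_\sA$ be the smallest and largest eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$. These are the quantities $\inf(\rho/\sigma)$ and $\sup(\rho/\sigma)$ of Ref.~\cite{BG}, and they are multiplicative under tensor products. We call $[m_\sA,M_\sA]$ the \textit{range} of $\sA$. To the left of the range $h_\sA(t)=\Tr\rho-t\Tr\sigma$, and to the right $h_\sA(t)=0$. For a pair of states, the function
\[
g_\sA(t)=h_\sA(t)-(1-t)_+
\]
is positive on $(m_\sA,M_\sA)$ and zero elsewhere.

Write $D(\sA)=\Tr\rho(\ln\rho-\ln\sigma)$ and, for faithful $\sA$, $\bar D(\sA)=\Tr\sigma(\ln\sigma-\ln\rho)$. Frenkel's formula~\cite{frenkel,HT} states that
\begin{equation}\label{eq:frenkel}
D(\sA)=\int_0^\infty g_\sA(t)\,\frac{dt}{t},\qquad
\bar D(\sA)=\int_0^\infty g_\sA(t)\,\frac{dt}{t^2}.
\end{equation}
We also use the max- and min-relative entropies~\cite{datta},
\[
D_{\max}(\sA)=\ln M_\sA,\qquad \bar D_{\max}(\sA)=-\ln m_\sA,\qquad
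D_{\min}(\sA)=-\ln\Tr[\Pi_\rho\sigma]=-\ln|h_\sA'(0)|,
\]
where $\Pi_\rho$ projects onto the support of $\rho$. All five quantities are additive under tensor products and monotone under $\succ$.

Commuting pairs approximate any curve from both sides, as in Ref.~\cite{gour}.

\begin{lemma}\label{lem:poly}
For any pair $\sU$ and $\epsilon>0$ there are commuting pairs $\sU^\pm$, with the same two traces as $\sU$ and with ranges contained in that of $\sU$, such that
\[
h_\sU-\epsilon\le h_{\sU^-}\le h_\sU\le h_{\sU^+}\le h_\sU+\epsilon .
\]
If $\sU$ is a pair of states, the values of $D_{\min}$, $D$ and $D_{\max}$ on $\sU^\pm$ can be taken within $\epsilon$ of those on $\sU$.
\end{lemma}

\begin{proof}
Write $\sU=(\rho,\sigma)$ and take a grid on its range, including the endpoints. For $\sU^+$, replace $h_\sU$ by its chords between grid points. For $\sU^-$, take the maximum of $0$, of $\Tr\rho-t\Tr\sigma$, and of the right tangents at the grid points. Both functions are convex and piecewise linear, and agree with $h_\sU$ outside the range. Each is therefore of the form $\sum_xq_x(\lambda_x-t)_+$, which is the function $h$ of the diagonal pair with entries $(\lambda_xq_x,q_x)$. If $m_\sU=0$, we add an entry with $\lambda_x=0$ when needed to restore $\Tr\sigma$.

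As the grid is refined, the functions converge uniformly. Their slopes at zero and the right ends of their supports also converge. Convergence of $D$ follows from Eq.~\eqref{eq:frenkel}, since $0\le g(t)\le t$.
\end{proof}

\section{The composition defect}

Fix a faithful pair of states $\sC=(\tau,\kappa)$. The second derivative $\mu=h_\sC''$ is a probability measure on the range of $\sC$, with mean one, and $h_\sC(t)=\int(\lambda-t)_+\,\mu(d\lambda)$. Define
\[
(\cK h)(t)=\int\lambda\,h(t/\lambda)\,\mu(d\lambda).
\]
The map $\cK$ is linear and does not increase the supremum norm. For a commuting pair $\sX=(p,q)$,
\begin{equation}\label{eq:classical}
h_{\sX\otimes\sC}(t)=\sum_x\int(p_x\lambda-tq_x)_+\,\mu(d\lambda)=(\cK h_\sX)(t).
\end{equation}
For a general pair $\sU$ we call
\[
d_\sU=h_{\sU\otimes\sC}-\cK h_\sU
\]
the \textit{composition defect}. If the range of $\sU$ lies in $J=[j_0,j_1]$, where $0<j_0<j_1$, then $d_\sU$ vanishes outside
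\begin{equation}\label{eq:I}
I=[j_0m_\sC,\;j_1M_\sC].
\end{equation}
The idea of probing this defect with weakly noncommuting qubits, and of exploiting it inside a mixture, is due to Gour~\cite{gour}. We need to know its annihilator when $\sC$ is fixed and the range of $\sU$ is confined. The additivity of $D$ and $\bar D$ suggests the measures $dt/t$ and $dt/t^2$. For a qubit there is nothing else.

\begin{theorem}\label{th:rigid}
Let $\sC$ be a faithful noncommuting pair of qubit states, and let $J$ and $I$ be as above. Suppose that a finite measure $\nu$ on $I$ satisfies $\int d_\sU\,d\nu=0$ for every pair $\sU$ with range in $J$. Then, in the interior of $I$, $\nu$ has a density $t^{-2}N(t)$ with $N$ affine.
\end{theorem}

\begin{proof}
\textit{Smoothing.} Replacing $\sU=(\rho,\sigma)$ by $(s\rho,\sigma)$ multiplies the range by $s$ and changes $d_\sU(t)$ into $s\,d_\sU(t/s)$. Average the dilates of $\nu$ against a smooth probability density for $s$, supported in $[e^{-\eta},e^{\eta}]$. The result has a smooth, compactly supported density. It annihilates $d_\sU$ whenever the range of $\sU$ lies in $[j_0e^\eta,j_1e^{-\eta}]$, and it tends weakly to $\nu$ as $\eta\to0$. It is therefore enough to prove the following: if $\nu\in C_c^\infty(0,\infty)$ annihilates $d_\sU$ for all $\sU$ with range in $J$, then $N(t)=t^2\nu(t)$ satisfies $N''=0$ on $I$.

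\textit{The qubit.} Let $\vec a$ and $\vec b$ be the Bloch vectors of $\tau$ and $\kappa$. By assumption $\vec a\times\vec b\ne0$ and $|\vec b|<1$. Write $m=m_\sC$ and $M=M_\sC$, and put
\[
r(t)=|\vec a-t\vec b|,\qquad u(t)=\frac{1-t}{r(t)},\qquad
\ell(t)=(\vec a-t\vec b)\cdot(\vec a-\vec b).
\]
Then $r$ is bounded below by some $r_0>0$. The matrix $H_t=\tau-t\kappa$ has eigenvalues $e_\pm=r(u\pm1)/2$, whose derivatives are strictly negative because $\kappa>0$. The eigenvalue $e_-$ vanishes at $m$ and $e_+$ vanishes at $M$. Direct calculation gives
\begin{equation}\label{eq:qubit}
|\tau_{+-}|^2=\frac{t^2|\vec a\times\vec b|^2}{4r^2},\qquad
\frac{du}{dt}=-\frac{\ell}{r^3},
\end{equation}
where $\tau_{ij}$ are the entries of $\tau$ in the eigenbasis of $H_t$. On $[m,M]$ we have $|1-t|\le r$, so that $\ell\ge r^2-|1-t|\,r\,|\vec b|>0$. Thus $u$ maps $[m,M]$ decreasingly onto $[-1,1]$.

\textit{The probe.} For $\lambda$ in the interior of $J$ and $w>1$, take
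\[
\sU_\delta=\left(\lambda\begin{pmatrix}1&\delta\\ \delta&w\end{pmatrix},
\begin{pmatrix}1&0\\0&w\end{pmatrix}\right).
\]
Its range lies in $J$ for small real $\delta$. We have $\int\nu\,h_{\sU_\delta\otimes\sC}\,dt=\lambda^2\Phi(\delta,0)$, where
\[
\Phi(\delta,x)=\int\nu(\lambda t)\Tr\big(Z_\delta(t)-x\big)_+\,dt,\qquad
Z_\delta(t)=\begin{pmatrix}H_t&\delta\tau\\ \delta\tau&wH_t\end{pmatrix}.
\]
The function $\Phi$ is smooth. To see this, let $n_+$ count positive eigenvalues, so that
\begin{equation}\label{eq:count}
\Tr Z_+=\int_0^\infty n_+(Z-s)\,ds .
\end{equation}
For Hermitian $X$ and $Y>0$, Sylvester's law of inertia gives
\[
\int\nu(\lambda t)\Tr(X-tY)_+\,dt=\int_0^\infty\Tr\Psi\big(Y^{-1/2}(X-s)Y^{-1/2}\big)\,ds,
\]
where $\Psi$ is the primitive of $\nu(\lambda\,\cdot)$ that vanishes on $(-\infty,0]$. The integrand is smooth in $X$ and vanishes for $s>\|X\|$. (Related counting formulas appear in Refs.~\cite{frenkel,LHC}.)

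We now compute the coefficient of $\delta^2$ in $\Phi(\delta,0)$. Let $\chi$ be a smooth probability density supported in $[-1,1]$, let $\chi_\epsilon(x)=\chi(x/\epsilon)/\epsilon$, and let $f_\epsilon$ be the convolution of $x_+$ with $\chi_\epsilon$. Then
\[
\int\Phi(\delta,x)\chi_\epsilon(x)\,dx=\int\nu(\lambda t)\Tr f_\epsilon(Z_\delta(t))\,dt .
\]
By the smoothness of $\Phi$ and the divided-difference formula for derivatives of matrix functions~\cite{bhatia}, the coefficient is
\begin{equation}\label{eq:second}
\lim_{\epsilon\to0}\int\nu(\lambda t)\sum_{i,j=\pm}|\tau_{ij}|^2\,
\frac{f_\epsilon'(e_i)-f_\epsilon'(we_j)}{e_i-we_j}\,dt .
\end{equation}
For $i\ne j$, one of $e_i$ and $we_j$ has modulus at least $r_0/2$, so the quotient is at most $4/r_0$ once $\epsilon<r_0/4$. For $t\neq m,M$ it tends to $1/|e_i-we_j|$ if $t\in(m,M)$, and to zero otherwise. For $i=j$ the quotient equals $K_\epsilon(e_i)$, where
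\[
K_\epsilon(x)=\frac1{w-1}\int_1^w\chi_\epsilon(sx)\,ds .
\]
This kernel is nonnegative, is supported in $[-\epsilon,\epsilon]$, and has integral $\ln w/(w-1)$. Since each $e_i$ has a single, simple zero, the limit~\eqref{eq:second} equals
\begin{equation}\label{eq:coefficient}
\int_m^M\nu(\lambda t)\,|\tau_{+-}|^2\left[\frac1{e_+-we_-}+\frac1{we_+-e_-}\right]dt+\beta\,\frac{\ln w}{w-1},
\end{equation}
with $\beta$ independent of $w$.

The other part of the defect gives $\int\nu\,\cK h_{\sU_\delta}\,dt=\int\tilde\nu\,h_{\sU_\delta}\,dt$, where $\tilde\nu(t)=\int s^2\nu(st)\,\mu(ds)$ is again smooth and compactly supported. The same calculation applies with $\tau=\kappa=1$ in dimension one. Only the diagonal term is then present, so the coefficient of $\delta^2$ is $\tilde\beta\ln w/(w-1)$, with $\tilde\beta$ independent of $w$. Because $\nu$ annihilates $d_{\sU_\delta}$, the integral in Eq.~\eqref{eq:coefficient} is a constant multiple of $\ln w/(w-1)$, as a function of $w$.

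\textit{The reflection.} Set $y=(w-1)/(w+1)$. Then
\[
e_+-we_-=\tfrac r2(1+w)(1-yu),\qquad we_+-e_-=\tfrac r2(1+w)(1+yu),\qquad
\frac{\ln w}{w-1}=\frac1{1+w}\int_{-1}^1\frac{du}{1-yu}.
\]
Change variable from $t$ to $u$ by Eq.~\eqref{eq:qubit}, and put $P(u)=N(\lambda t)/\ell(t)$. Since $\vec a\times\vec b\ne0$, there is a constant $c$ such that
\[
\int_{-1}^1\frac{P(u)+P(-u)-c}{1-yu}\,du=0\qquad\text{for all }y\in(0,1).
\]
Expanding in $y$, all moments of the numerator vanish. Hence $P(u)+P(-u)=c$.

Next let $z=(t-1)/\ell(t)$. Lagrange's identity reads $|\vec a-\vec b|^2r^2=\ell^2+(t-1)^2|\vec a\times\vec b|^2$, so that
\[
u=-\frac{|\vec a-\vec b|\,z}{\sqrt{1+|\vec a\times\vec b|^2z^2}} .
\]
The reflection $u\mapsto-u$ is therefore $z\mapsto-z$. It defines a continuous decreasing involution $t\mapsto t^*$ of $[m,M]$ that fixes $1$. As $\ell$ is affine, $dz/dt=\ell(1)/\ell^2$, and
\[
\frac{d^2}{dz^2}\,\frac{N(\lambda t)}{\ell(t)}=\frac{\lambda^2\ell(t)^3}{\ell(1)^2}\,N''(\lambda t).
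\]
Differentiating $P(u)+P(-u)=c$ twice in $z$ gives
\begin{equation}\label{eq:reflect}
\ell(t)^3N''(\lambda t)+\ell(t^*)^3N''(\lambda t^*)=0,\qquad t\in[m,M],\quad\lambda\in J,
\end{equation}
where the endpoints are included by continuity.

\textit{Propagation.} At $t=1$, Eq.~\eqref{eq:reflect} says that $N''=0$ on $J$. Let $t_1$ be the largest number in $[1,M]$ such that $N''=0$ on $[j_0t_1^*,j_1t_1]$. Suppose that $t_1<M$. Choose $t>t_1$ so close to $t_1$ that both $t/t_1$ and $t_1^*/t^*$ are at most $\sqrt{j_1/j_0}$. Let $\lambda\in J$. If $\lambda\le\sqrt{j_0j_1}$, then $\lambda t$ lies in $[j_0t_1^*,j_1t_1]$, and otherwise $\lambda t^*$ does. In either case one term of Eq.~\eqref{eq:reflect} vanishes, and so both do. Thus $N''=0$ on $tJ$ and on $t^*J$, and hence on $[j_0t^*,j_1t]$. This contradicts the choice of $t_1$. So $t_1=M$, and $N''=0$ on $I$.
\end{proof}

\section{Catalytic majorization as four inequalities}

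We can now describe the relation $\succ_\sC$.

\begin{theorem}\label{th:main}
Let $\sC$ be any faithful noncommuting pair of qubit states. Let $\sA$ and $\sB$ be faithful pairs of states of any finite dimensions. Put $\Delta=D(\sA)-D(\sB)$ and $\bar\Delta=\bar D(\sA)-\bar D(\sB)$, and consider the four inequalities
\begin{equation}\label{eq:laws}
m_\sA\le m_\sB,\qquad M_\sB\le M_\sA,\qquad
m_\sA m_\sC\,\bar\Delta\;\le\;\Delta\;\le\;M_\sA M_\sC\,\bar\Delta .
\end{equation}
\begin{enumerate}[label=\roman*)]
\item If $\sA\succ_\sC\sB$, then Eq.~\eqref{eq:laws} holds.
\item If $m_\sA\ne m_\sB$ and $M_\sA\ne M_\sB$, then $\sA\succ_\sC\sB$ if and only if all four inequalities hold strictly.
\item Eq.~\eqref{eq:laws} holds if and only if $\sB$ is a limit of pairs $\sB_k$, on the same space as $\sB$, with $\sA\succ_\sC\sB_k$.
\end{enumerate}
\end{theorem}

\begin{remark}
The catalyst enters only through its two max-relative entropies. The size of the commutator $[\tau,\kappa]$ plays no role, provided that it is nonzero.
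\end{remark}

The proof occupies three lemmas, in which $\sA$, $\sB$ and $\sC$ are as in the theorem. The first gives necessity.

\begin{lemma}\label{lem:nec}
If $\sA\succ_\sC\sB$, then Eq.~\eqref{eq:laws} holds. Its last two inequalities are strict unless $\sA$ and $\sB$ have the same range.
\end{lemma}

\begin{proof}
Each step of the chain is a relation $\sE\succ\sE'$, where $(\sE,\sE')$ is $(\sA_k,\sA_{k+1})$ or $(\sA_k\otimes\sC,\sA_{k+1}\otimes\sC)$. Since $g_\sE\ge g_{\sE'}$, the range of $\sE'$ is contained in that of $\sE$. By multiplicativity, the ranges of the $\sA_k$ are nested. This proves the first two inequalities.

Let $\Gamma$ be the sum of $g_\sE-g_{\sE'}$ over all steps. It is continuous, nonnegative, and supported in $[m_\sA m_\sC,M_\sA M_\sC]$. By Eq.~\eqref{eq:frenkel} and additivity, $\int\Gamma\,dt/t=\Delta$ and $\int\Gamma\,dt/t^2=\bar\Delta$. The last two inequalities follow, and they are strict unless $\Gamma=0$. In that case no step changes the range.
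\end{proof}

The next lemma produces two auxiliary pairs $\sG$ and $\sG'$. Without the catalyst, $\sG$ is the better of the two. With the catalyst, exchanging $\sG'$ for $\sG$ makes up for exchanging $\sA$ for $\sB$.

\begin{lemma}\label{lem:exchange}
Suppose that all four inequalities in Eq.~\eqref{eq:laws} are strict. Then there are $\gamma>0$ and pairs of states $\sG,\sG'$, with ranges contained in the open interval $(m_\sA,M_\sA)$, such that
\begin{equation}\label{eq:exchange}
h_\sG\ge h_{\sG'},\qquad
h_{\sA\otimes\sC}+\gamma\,h_{\sG'\otimes\sC}\ge h_{\sB\otimes\sC}+\gamma\,h_{\sG\otimes\sC}.
\end{equation}
\end{lemma}

\begin{proof}
Put $F=h_{\sA\otimes\sC}-h_{\sB\otimes\sC}=g_{\sA\otimes\sC}-g_{\sB\otimes\sC}$. Choose $J=[j_0,j_1]$ with $m_\sA<j_0<m_\sB$ and $M_\sB<j_1<M_\sA$, and let $I=[i_0,i_1]$ be as in Eq.~\eqref{eq:I}. Then $F\ge0$ outside $I$, and $F(i_0),F(i_1)>0$. As $J$ increases to $(m_\sA,M_\sA)$, Eq.~\eqref{eq:frenkel} gives
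\[
\int_IF(t)\,\frac{t-i_0}{t^2}\,dt\to\Delta-m_\sA m_\sC\bar\Delta>0,\qquad
\int_IF(t)\,\frac{i_1-t}{t^2}\,dt\to M_\sA M_\sC\bar\Delta-\Delta>0 .
\]
Fix $J$ so that both integrals are positive.

Let $\mathcal S\subset C(I)$ be the linear span of the defects $d_\sU$ of pairs with range in $J$. We claim that $F+\mathcal S$ contains a strictly positive function. If it did not, the Hahn--Banach theorem would separate it from the open cone of such functions. This would give a nonzero positive measure $\nu$ on $I$ that annihilates $\mathcal S$ and has $\int F\,d\nu\le0$. By Theorem~\ref{th:rigid}, $\nu$ is a nonnegative combination of the point masses at $i_0$ and $i_1$ and of the measures $(t-i_0)t^{-2}dt$ and $(i_1-t)t^{-2}dt$. But $F$ has positive integral against all four. This proves the claim.

The defect is additive under direct sums and positively homogeneous. So there are pairs $\sU,\sV$ with ranges in $J$, and an $\epsilon>0$, such that $F+d_\sU-d_\sV\ge2\epsilon$ on $I$. With the commuting pairs of Lemma~\ref{lem:poly}, set
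\[
\sG_0=\sU^+\oplus\sV,\qquad \sG_0'=\sU\oplus\sV^- .
\]
Then $h_{\sG_0}\ge h_{\sG_0'}$. By Eq.~\eqref{eq:classical},
\[
h_{\sG_0'\otimes\sC}-h_{\sG_0\otimes\sC}
=d_\sU-d_\sV-\cK(h_{\sU^+}-h_\sU)-\cK(h_\sV-h_{\sV^-})
\ge d_\sU-d_\sV-2\epsilon .
\]
The left-hand side is thus at least $-F$ on $I$. Outside $I$ it vanishes, because $\sG_0$ and $\sG_0'$ have the same traces and have ranges in $J$. So it is at least $-F$ everywhere.

It remains to normalize. Since $j_0<1<j_1$, we can add to $\sG_0$ and $\sG_0'$ a common one-dimensional summand $(j_0q,q)$ or $(j_1q,q)$, if needed, so that all four traces equal one number $\gamma$. Dividing by $\gamma$ gives $\sG$ and $\sG'$.
\end{proof}

The weight $\gamma$ may be large. However, the auxiliary pair is recovered after each exchange, so a small amount of it can be used many times.

\begin{lemma}\label{lem:chain}
If all four inequalities in Eq.~\eqref{eq:laws} are strict, then $\sA\succ_\sC\sB$.
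\end{lemma}

\begin{proof}
Write $\sB=(\rho',\sigma')$. If $\rho'=\sigma'$, then $\sA\succ\sB$, so assume otherwise. For small $\eta>0$ put
\[
\tilde\sA=(1-\eta)\sA\oplus\eta\,(1,1),\qquad
\tilde\sB=\big(\rho'+\eta(\rho'-\sigma'),\;\sigma'-\eta(\rho'-\sigma')\big).
\]
By continuity these are faithful pairs of states that still satisfy the strict inequalities. The pair $\tilde\sA$ has the same range as $\sA$, and $g_{\tilde\sA}=(1-\eta)g_\sA$.

We also have $g_{\tilde\sB}>g_\sB$ on the closed interval $[m_\sB,M_\sB]$. Indeed, passing to $\tilde\sB$ adds $\eta(1+t)(\rho'-\sigma')$ to $\rho'-t\sigma'$. For $1\le t\le M_\sB$, let $\Pi\ne0$ project onto the nonnegative eigenspaces of $\rho'-t\sigma'$. Then
\[
g_{\tilde\sB}(t)-g_\sB(t)\ge\eta(1+t)\Tr\Pi(\rho'-\sigma')
=\eta(1+t)\big[g_\sB(t)+(t-1)\Tr\Pi\sigma'\big]>0 .
\]
For $m_\sB\le t\le1$ we have $g_\sB(t)=\Tr(t\sigma'-\rho')_+$, and the same argument applies with the nonnegative eigenspaces of $t\sigma'-\rho'$.

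Apply Lemma~\ref{lem:exchange} to $\tilde\sA$ and $\tilde\sB$. For an integer $L$ and $0\le k\le L$, define
\[
\sS_k=\frac{(L-k)\tilde\sA\oplus k\tilde\sB\oplus\gamma\sG}{L+\gamma},\qquad
\sS_k'=\frac{(L-k)\tilde\sA\oplus k\tilde\sB\oplus\gamma\sG'}{L+\gamma},
\]
omitting summands of weight zero. Eq.~\eqref{eq:exchange} says exactly that
\[
\sS_k\succ\sS_k'\qquad\text{and}\qquad\sS_k'\otimes\sC\succ\sS_{k+1}\otimes\sC\qquad(0\le k<L).
\]
At the two ends,
\[
g_{\sS_0}\le(1-\eta)g_\sA+\frac\gamma L\,g_\sG,\qquad
g_{\sS_L}\ge\frac L{L+\gamma}\,g_{\tilde\sB}.
\]
The function $g_\sA$ has a positive minimum on the range of $\sG$, and $g_{\tilde\sB}-g_\sB$ has a positive minimum on the range of $\sB$. Hence $\sA\succ\sS_0$ and $\sS_L\succ\sB$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Points (i) and (ii) are Lemmas~\ref{lem:nec} and~\ref{lem:chain}. In point (iii), the ``if'' direction follows from (i) by continuity.

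For the other direction we may assume $\rho'\ne\sigma'$. Let
\[
\sB_\epsilon=\big((1-\epsilon)\rho'+\epsilon\sigma',\;(1-\epsilon)\sigma'+\epsilon\rho'\big),\qquad 0<\epsilon<1/2 .
\]
This is the image of $\sB$ under the channel that replaces its input by $(\rho'+\sigma')/2$ with probability $2\epsilon$. So $\sB\succ\sB_\epsilon$. The endpoints of the range are mapped by $\lambda\mapsto[(1-\epsilon)\lambda+\epsilon]/[1-\epsilon+\epsilon\lambda]$, so both move strictly towards $1$. By Lemma~\ref{lem:nec}, the last two inequalities of Eq.~\eqref{eq:laws} are strict for $(\sB,\sB_\epsilon)$. They remain so with $m_\sA,M_\sA$ in place of $m_\sB,M_\sB$. Adding those for $(\sA,\sB)$, we find that all four are strict for $(\sA,\sB_\epsilon)$. Lemma~\ref{lem:chain} gives $\sA\succ_\sC\sB_\epsilon$.
\end{proof}

\subsubsection{The classical case}

Noncommutativity of the catalyst is essential, even when $\sA$ and $\sB$ are classical. Consider the quantity of order $1/2$ from Ref.~\cite{HT},
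\begin{equation}\label{eq:Q}
Q(\sA)=\frac14\int_0^\infty\big[1-h_\sA(t)\big]\,t^{-3/2}\,dt,
\end{equation}
which equals $\sum_x\sqrt{p_xq_x}$ on a commuting pair. If $\sA\succ\sB$, then $Q(\sA)\le Q(\sB)$. For a faithful commuting pair of states $\sZ=(p,q)$,
\begin{equation}\label{eq:spectator}
h_{\sA\otimes\sZ}(t)=\sum_xp_x\,h_\sA(tq_x/p_x),
\end{equation}
and therefore $Q(\sA\otimes\sZ)=Q(\sA)Q(\sZ)$. No chain with such catalysts can lower $Q$. Gour~\cite{gour} shows that the laws of all other finite positive R\'enyi orders survive classical catalysis as well.

Now take
\begin{equation}\label{eq:example}
\sX=\big((0.299,\,0.7,\,0.001),\,(0.001,\,0.7,\,0.299)\big),\qquad
\sY=\big((\tfrac78,\tfrac18),\,(\tfrac18,\tfrac78)\big).
\end{equation}
Here $Q(\sX)\approx0.735$ and $Q(\sY)\approx0.661$, so commuting catalysts cannot lead from $\sX$ to $\sY$. On the other hand, the ranges are $[1/299,299]$ and $[1/7,7]$, and $\Delta=\bar\Delta=0.298\ln299-0.75\ln7>0$. By Theorem~\ref{th:main}, $\sX\succ_\sC\sY$ for every faithful noncommuting pair of qubit states $\sC$.

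\section{Applications}

\subsection{Three free energies}

In the resource theory of athermality, $\sigma$ is a Gibbs state at nonzero temperature and $\rho$ may be singular. Up to a factor $kT$, the quantities $D_{\min}$, $D$ and $D_{\max}$ are the min-, standard, and max-free energies above equilibrium. When all three decrease strictly, the dependence on the catalyst disappears.

\begin{theorem}\label{th:three}
Let $\sC$ be any faithful noncommuting pair of qubit states. Let $\sA$ and $\sB$ be pairs of states, whose first entries need not have full rank. If $\sA\succ_\sC\sB$, then
\[
D_{\min}(\sA)\ge D_{\min}(\sB),\qquad D(\sA)\ge D(\sB),\qquad D_{\max}(\sA)\ge D_{\max}(\sB).
\]
If all three inequalities are strict, then $\sA\succ_\sC\sB$.
\end{theorem}

\begin{proof}
The three quantities are finite, additive, and monotone under $\succ$. This proves the first claim.

For the second, Lemma~\ref{lem:poly} lets us replace $\sA$ by $\sA^-$ and $\sB$ by $\sB^+$ while keeping the inequalities strict. So assume that both pairs commute. Let $c=|h_\sB'(0)|\in(0,1]$. Let $\sW=((1,0),(c,1-c))$, or $\sW=(1,1)$ if $c=1$. Then $h_{\sE\otimes\sW}(t)=h_\sE(ct)$ for every pair $\sE$. In particular, tensoring with $\sW$ preserves both kinds of step.

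The functions $h_\sA(t/c)$ and $h_\sB(t/c)$ are convex, piecewise linear and eventually zero. They start at $1$, with slope at least $-1$. As in Lemma~\ref{lem:poly}, they are the functions $h$ of commuting pairs of states $\sA'=(p,q)$ and $\sB'$. The initial slope for $\sB'$ is $-1$, so $\sB'$ is faithful. The initial slope for $\sA'$ is larger than $-1$, because $D_{\min}(\sA)>D_{\min}(\sB)$, so $p$ has a zero entry. The pairs $\sA'\otimes\sW$ and $\sB'\otimes\sW$ have the same curves as $\sA$ and $\sB$. It is therefore enough to prove $\sA'\succ_\sC\sB'$. By additivity, $D(\sA')>D(\sB')$ and $M_{\sA'}>M_{\sB'}$.

Let $\sA_\epsilon=((1-\epsilon)p+\epsilon q,\,q)$. Then $\sA'\succ\sA_\epsilon$ and $m_{\sA_\epsilon}=\epsilon$. As $\epsilon\to0$, the values of $D$ and $M$ tend to those of $\sA'$, while $\bar D(\sA_\epsilon)\to\infty$ and $\bar D(\sA_\epsilon)\le\ln(1/\epsilon)$. For $(\sA_\epsilon,\sB')$ it follows that $\Delta$ has a positive limit, that $\bar\Delta\to\infty$, and that $m_{\sA_\epsilon}\bar\Delta\to0$. All four inequalities in Eq.~\eqref{eq:laws} are then strict for small $\epsilon$, and Theorem~\ref{th:main} applies.
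\end{proof}

\subsection{Divergences determined by the Lorenz curve}

If the catalyst may be chosen freely, Eq.~\eqref{eq:laws} becomes a set of four ordinary second laws. Apart from boundary cases, nothing is gained by going beyond one qubit.

\begin{corollary}\label{cor:four}
Let $\sA$ and $\sB$ be faithful pairs of states. If each of $D$, $\bar D$, $D_{\max}$ and $\bar D_{\max}$ is strictly larger on $\sA$ than on $\sB$, then $\sA\succ_\sC\sB$ for some faithful pair of qubit states $\sC$. Conversely, none of the four can increase along a chain with faithful catalysts, even if these have arbitrary dimension and vary from step to step.
\end{corollary}

\begin{proof}
Let $\sC$ consist of slightly depolarized versions of $|0\rangle$ and $|+\rangle$. As the noise vanishes, $m_\sC\to0$ and $M_\sC\to\infty$, so Theorem~\ref{th:main} applies. The converse follows from additivity.
\end{proof}

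Classically, the additive monotones of faithful pairs are the mixtures of R\'enyi divergences of all orders~\cite{MPST}. For quantum Lorenz curves, Gour~\cite{gour} showed that additivity, continuity and normalization leave only the relative entropy. On faithful pairs we can dispense with continuity.

\begin{corollary}\label{cor:additive}
A real-valued function $\DD$ on faithful pairs of states is monotone under $\succ$ and additive under tensor products if and only if
\[
\DD=c_1D+c_2\bar D+c_3D_{\max}+c_4\bar D_{\max}
\]
for some constants $c_1,c_2,c_3,c_4\ge0$.
\end{corollary}

\begin{proof}
Only the forward direction needs proof. Such a $\DD$ is monotone under every relation $\succ_\sC$, since a chain that starts from a faithful pair contains only faithful pairs. Let $v(\sA)\in\mathbb R^4$ list the four divergences, and fix a faithful pair $\sE$ of distinct states. All entries of $v(\sE)$ are positive. If $v(\sA)\ge v(\sB)$ entrywise, Corollary~\ref{cor:four} applies to $\sA^{\otimes n}\otimes\sE$ and $\sB^{\otimes n}$. Hence $n\DD(\sA)+\DD(\sE)\ge n\DD(\sB)$ for all $n$, and so $\DD(\sA)\ge\DD(\sB)$.

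The map $v(\sA)-v(\sB)\mapsto\DD(\sA)-\DD(\sB)$ is thus a well-defined positive homomorphism on a subgroup of $\mathbb R^4$ that contains the order unit $v(\sE)$. Every real-valued positive homomorphism on a subgroup containing an order unit extends to a positive homomorphism on the whole ordered group~\cite{goodearl}. A positive homomorphism $\mathbb R^4\to\mathbb R$ is linear, with nonnegative coefficients.
\end{proof}

If continuity is assumed instead of additivity, consistency with a single qubit singles out the relative entropy.

\begin{corollary}\label{cor:gour}
Fix a faithful noncommuting pair of qubit states $\sC$. Let $\DD$ be a real-valued function on pairs of states that is monotone under $\succ_\sC$. Suppose that $\DD(\sA_k)\to\DD(\sA)$ whenever $h_{\sA_k}\to h_\sA$ uniformly and the numbers $M_{\sA_k}$ are bounded. Then $\DD$ is a nondecreasing function of $D$.
\end{corollary}

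\begin{proof}
Suppose that $D(\sA)\ge D(\sB)$, and write $\sB=(\rho',\sigma')$. Choose $R>M_\sB$ and put $\sZ=((1,0),(1/R,1-1/R))$, so that $D(\sZ)=\ln R>D(\sB)$. For $0<\epsilon<1$, the pairs
\[
(1-\epsilon)\sA\oplus\epsilon\sZ\qquad\text{and}\qquad\big((1-\epsilon)\rho'+\epsilon\sigma',\,\sigma'\big)
\]
satisfy the three strict inequalities of Theorem~\ref{th:three}. Letting $\epsilon\to0$ gives $\DD(\sA)\ge\DD(\sB)$.
\end{proof}

The continuity used here follows from the classical Lorenz continuity assumed in Ref.~\cite{gour}, by Theorem~4 and Eq.~(20) there. Corollary~\ref{cor:gour} therefore replaces the family of all full-rank qubit catalysts in that work by ordinary comparisons and any one noncommuting member.

\subsection{The number of steps}

The catalyst in Theorem~\ref{th:main} can be small because it is reused. No catalyst, however large, can replace the repetition. Let $f(\sA)=\Tr\sqrt\rho\sqrt\sigma$.

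\begin{theorem}\label{th:steps}
If $\sA\otimes\sC\succ\sB\otimes\sC$ for pairs of states of any finite dimensions, then $f(\sB)\ge\frac\pi4f(\sA)$. Hence a chain from $\sA$ to $\sB$, with arbitrary catalysts, has at least $\ln[f(\sA)/f(\sB)]/\ln(4/\pi)$ steps.
\end{theorem}

\begin{proof}
The function $f$ is positive and multiplicative, and $Q(\sA\otimes\sC)\le Q(\sB\otimes\sC)$. It is therefore enough to show that $\frac\pi4f\le Q\le f$ on all pairs of states.

For the lower bound we follow Nussbaum and Szko\l a~\cite{NS}. Let $(p_i,\phi_i)$ and $(q_j,\psi_j)$ be the eigenvalues and eigenvectors of $\rho$ and $\sigma$, and let $\Pi$ project onto the positive part of $\rho-t\sigma$. Then
\[
1-h(t)=\sum_{ij}\Big[p_i\,|\langle\phi_i|(1-\Pi)|\psi_j\rangle|^2+tq_j\,|\langle\phi_i|\Pi|\psi_j\rangle|^2\Big]
\ge\sum_{ij}|\langle\phi_i|\psi_j\rangle|^2\,\frac{tp_iq_j}{p_i+tq_j},
\]
by the Cauchy--Schwarz inequality. Inserting this in Eq.~\eqref{eq:Q} gives $Q\ge\frac\pi4f$.

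The upper bound is known~\cite{BHT}, and we include a short proof. By Eq.~\eqref{eq:count},
\[
1-h(t)=t\int_0^\infty\big[n_+(\rho-ts)-n_+(\rho-t(\sigma+s))\big]\,ds,
\]
and the integrand is nonnegative. Integrating first over $t$ and using Sylvester's law, we obtain
\[
Q=\frac12\int_0^\infty\Big[s^{-1/2}\Tr\sqrt\rho-\big\|\sqrt\rho\,(\sigma+s)^{-1/2}\big\|_1\Big]ds
\le\frac12\int_0^\infty\Tr\sqrt\rho\,\big[s^{-1/2}-(\sigma+s)^{-1/2}\big]\,ds=f .\qedhere
\]
\end{proof}

For the pairs in Eq.~\eqref{eq:example}, every chain from $\sX^{\otimes n}$ to $\sY^{\otimes n}$ has at least $0.43\,n$ steps. For a fixed qubit catalyst as in Theorem~\ref{th:main}, $O(n)$ steps suffice: by Eq.~\eqref{eq:spectator}, commuting spectators preserve both kinds of step, so the copies can be treated one at a time. In particular, the one-step catalytic relation of Ref.~\cite{gour} is not transitive, unlike its classical counterpart.

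\section{Discussion}

We have determined, for faithful pairs and up to boundary cases, the order generated by quantum Lorenz curves and one faithful noncommuting qubit catalyst. Commuting catalysts leave a continuum of second laws in place. The qubit leaves four inequalities, which involve the quantities $\inf(\rho/\sigma)$ and $\sup(\rho/\sigma)$ already found by Buscemi and Gour for two-level transitions, together with the two relative entropies.

These results concern the comparison of testing regions. They do not provide a channel from $\sA$ to $\sB$, and in the example of Eq.~\eqref{eq:example} none exists. Three questions remain. The first is exact comparability when $m_\sA=m_\sB$ or $M_\sA=M_\sB$, where Theorem~\ref{th:main} describes only the closure. The second is an explicit upper bound on the number of steps, which our separation argument does not give. The third is which catalysts of dimension larger than two share the rigidity of Theorem~\ref{th:rigid}.

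\end{document}
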